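# Subconvex Hypersurfaces of Hilbert Space with Almost No Subgradient Trajectories

Claude

*Autonomous unpublished manuscript*

J.-P. Penot raised the problem of describing the subgradient flow of the distance function to a subconvex set. We show that in an infinite dimensional separable Hilbert space this flow may fail to exist almost everywhere. For every modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, we construct a subconvex hypersurface $E$ of class $C^{1,\omega}$ such that the Clarke inclusion $x'\in-\partial d_E(x)$ has a local solution only for a Gauss null set of initial points. Among concave moduli the condition on $\omega$ is necessary. The main step is the construction of a Lipschitzian convex function whose gradient flow has a Gauss null range at positive times.

*Keywords:* Distance function, Gauss null set, prox-regularity, subconvexity, subgradient flow, subsmoothness.

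*2020 Mathematics Subject Classification:* 49J52, 34G25, 46G05, 46C05.

## 1. Introduction

Subconvex sets [13], called subsmooth in [1] when the Clarke normal cone is used, satisfy the normal inequality of convex sets up to a small relative error. They include the prox-regular sets and the submanifolds of class $C^1$. The third question at the end of [13] concerns the subgradient flow of the distance function $d_E$ to such a set $E$.

Several facts suggest that this flow should behave well in a Hilbert space. A point that has a nearest point in $E$ can move straight towards it. This gives a trajectory from every point in finite dimensions, from every point close to a prox-regular set ([4], [15]), and from a residual set of points in general [16]. Moreover, near a uniformly subsmooth set, the Clarke subgradients of $d_E$ at points outside $E$ stay away from zero [9].

We show that subconvexity nevertheless does not ensure existence. In an infinite dimensional separable Hilbert space there is a subconvex hypersurface for which the starting points of trajectories are negligible for every nondegenerate Gaussian measure. It is the graph of a function whose gradient admits any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$. Since we use the Clarke subdifferential, the conclusion also holds for all smaller ones.

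The closest earlier results are due to Matoušek and Matoušková [11], who found an equivalent norm on $\ell_2$ that is almost nowhere Fréchet differentiable, and to Duda [6], who showed that nearest points need not exist almost everywhere. The absence of a nearest point only excludes descent at unit speed. A trajectory may still move slowly among infinitely many almost nearest points, and the main task here is to exclude such motions.

The results are stated in Section 2. Section 3 describes an obstruction to existence that survives perturbations of order four. In Section 4 we nest copies of it so as to catch almost every point. Section 5 passes to hypersurfaces. Some standard facts are proved in an appendix.

## 2. Subconvex sets and subgradient flows

All Hilbert spaces are real and separable. We denote by $\partial$ the Clarke subdifferential and by $N(E,x)$ the Clarke normal cone [3]. A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)\to\omega(0)=0$ as $t\to0$.

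A set is *Gauss null* if it lies in a Borel set that is negligible for every nondegenerate Gaussian measure, centered or not. These sets form a $\sigma$-ideal, have empty interior, and coincide with the Aronszajn null sets [5].

**Definition 2.1.** A nonempty closed subset $E$ of a Hilbert space $H$ is *$\omega$-subconvex* if
$$\langle x^*,x'-x\rangle\le\omega(\|x'-x\|)\,\|x^*\|\,\|x'-x\|\qquad\forall x,x'\in E,\ x^*\in N(E,x).$$

Such a set is $\partial$-subconvex at each of its points in the sense of [13, Def. 2.1].

**Definition 2.2.** A *trajectory* of a locally Lipschitzian function $g$ on $H$ is an absolutely continuous curve $x:[0,T]\to H$, with $T>0$, such that $x'(t)\in-\partial g(x(t))$ almost everywhere. The set of initial points of trajectories is denoted by $\mathcal L(g)$.

The following positive results are known ([4], [15], [16]).

**Proposition 2.3.** *Let $E\subset H$ be nonempty and closed.*

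(a) *Every point having a nearest point in $E$ belongs to $\mathcal L(d_E)$. Thus $\mathcal L(d_E)$ is residual, and it equals $H$ if $\dim H<\infty$.*

(b) *If $E$ is $\omega$-subconvex with $\omega(t)\le\kappa t$ for some $\kappa>0$, then $\mathcal L(d_E)$ contains $\{d_E<1/(4\kappa)\}$.*

**Proof.** (a) For $x\in E$ take a constant curve. If $x\notin E$ has a nearest point $p$, set $v:=(x-p)/\|x-p\|$. Since $d_E\le\|\cdot-p\|$, with equality on $[x,p]$, one has $v\in\partial d_E(x-tv)$ for $0\le t<d_E(x)$. By Stechkin's theorem [16], the points having a nearest point form a residual set.

(b) If two points $x,x'$ of this set have nearest points $p,p'$, then
$$\|p-p'\|^2=\langle x-x',p-p'\rangle+\langle x-p,p'-p\rangle+\langle x'-p',p-p'\rangle\le\|x-x'\|\,\|p-p'\|+\tfrac12\|p-p'\|^2.$$
Hence $\|p-p'\|\le2\|x-x'\|$. By density and completeness, every point of the set has a nearest point. □

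**Example 2.4.** Trajectories may exist where nearest points do not. On $\ell_2$ let $\varphi(x):=\sup_k(x_k-1/k)\ge0$ and $E:=\{\varphi\ge1\}$, so that $d_E=(1-\varphi)^+$. If $\varphi(x)>0$, then $x$ has a nearest point. If $\varphi(x)=0$, then $x$ maximizes $d_E$, so $0\in\partial d_E(x)$. Thus $\mathcal L(d_E)=\ell_2$, although $0$ has no nearest point. □

**Theorem 2.5.** *Let $X$ be an infinite dimensional separable Hilbert space and let $\omega$ be a modulus such that $\omega(t)/t\to\infty$ as $t\to0$. There is a Lipschitzian function $F:X\to\mathbb R$ of class $C^1$ satisfying*
$$\|\nabla F(w)-\nabla F(w')\|\le\omega(\|w-w'\|)\qquad\forall w,w'\in X,$$
*whose graph $E\subset X\oplus\mathbb R$ is $\omega$-subconvex and such that $\mathcal L(d_E)$ is Gauss null.*

*One can take $F$ convex if the last conclusion is required only for the part of $\mathcal L(d_E)$ lying above the graph.*

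**Corollary 2.6.** *For a separable Hilbert space $H\ne\{0\}$ and a concave modulus $\omega$, the following assertions are equivalent:*

(a) *for every $\omega$-subconvex set $E\subset H$, the set $\mathcal L(d_E)$ is a neighborhood of $E$;*

(b) *there is no $\omega$-subconvex set $E\subset H$ for which $\mathcal L(d_E)$ is Gauss null;*

(c) *$\dim H<\infty$ or $\sup_{t>0}\omega(t)/t<\infty$.*

**Proof.** Proposition 2.3 gives (c)⇒(a), and (a)⇒(b) is clear. Since $\omega(t)/t$ is nonincreasing, Theorem 2.5 gives (b)⇒(c). □

We shall deduce Theorem 2.5 from a result about convex functions.

**Theorem 2.7.** *On every infinite dimensional separable Hilbert space there is a convex function $\Psi$ such that*
$$\sup_{\|h\|\le t}\Psi(x+h)=\Psi(x)+t\qquad\forall x,\ \forall t\ge0,\tag{1}$$
*and such that $\mathcal L(-\Psi)$ is Gauss null.*

Relation (1) implies that $\Psi$ is Lipschitzian with rate $1$. The trajectories of $-\Psi$ solve $x'\in\partial\Psi(x)$. Reversing time, one sees that the points reached at positive times by the usual gradient flow of $\Psi$ form a Gauss null set.

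## 3. Trapped points

Let $\mathbb S$ be the unit sphere of $\mathbb R^9$ and $\sigma$ its normalized measure. Let $\mathcal D$ be the family of closed dyadic cubes of sides $2^{-k}$, $k\ge1$, that meet $\mathbb S$, and let $Z:=\ell_2(\mathcal D)$.

A *branch* is a decreasing sequence $\alpha=(Q_k)_{k\ge1}$ in $\mathcal D$, where $Q_k$ has side $2^{-k}$. Its cubes have one common point $u_\alpha\in\mathbb S$, and every point of $\mathbb S$ arises in this way. The branches form a compact subset of a product of finite sets. Define $T_\alpha:Z\to\ell_2$ by $T_\alpha z:=(z_{Q_k})_k$. The adjoint $T_\alpha^*$ is an isometry, and $\alpha\mapsto T_\alpha z$ is norm continuous for each $z$.

Set
$$f_k:=\frac1{2k},\qquad q_k:=8^{-k},\qquad r:=(1-\|f\|^2)^{1/2}>0,\qquad\chi(c):=\sum_kq_k|c_k-f_k|.$$
A *pair* $(\alpha,c)$ consists of a branch and a point $c$ of the closed unit ball of $\ell_2$. We give this ball its weak topology, so that the pairs form a compact metrizable space. For $(y,z)\in\mathbb R^9\times Z$ let
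$$\ell_{\alpha,c}(y,z):=\langle u_\alpha,y\rangle+\langle c,T_\alpha z\rangle-\chi(c),\qquad\Gamma(y,z):=\max_{(\alpha,c)}\ell_{\alpha,c}(y,z).$$
The maximum exists because $\ell_{\alpha,c}(y,z)$ is continuous in $(\alpha,c)$. A pair attaining it is called *optimal*. As the unit sphere is weakly dense in the ball, $\Gamma$ is also the supremum over the pairs with $\|c\|=1$.

If $(\alpha,c)$ is optimal and $v:=T_\alpha z$, the optimality condition in $c$ provides $\rho\ge0$, with $\rho=0$ unless $\|c\|=1$, such that
$$|v_k-\rho c_k|\le q_k,\qquad(v_k-\rho c_k)(c_k-f_k)=q_k|c_k-f_k|\qquad\forall k.\tag{2}$$

For $\eta\in\,]0,1[$, let $\mathbb S_\eta$ be the closed set of those $u\in\mathbb S$ whose coordinates are all at distance at least $\eta2^{-5k/4}$ from $2^{-k}\mathbb Z$, for every $k\ge1$. For $u\in\mathbb S$ and $z\in Z$, define $M(u,z)\in[0,\infty]$ by
$$M(u,z)^2:=\sup_{t>0}\,t^{-8}\sum\{z_Q^2:\text{the center of }Q\text{ lies in the open ball }B(u,t)\}.$$
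The function $M$ is lower semicontinuous, and nondecreasing in each $|z_Q|$.

**Lemma 3.1.** *There is an absolute constant $C$ such that, for all $z\in Z$ and $\lambda>0$,*
$$\sigma(\mathbb S\setminus\mathbb S_\eta)\le C\eta,\qquad\sigma\{u:M(u,z)>\lambda\}\le C\|z\|^2/\lambda^2.$$

**Proof.** Each coordinate has a bounded density under $\sigma$. Hence the $k$th condition defining $\mathbb S_\eta$ fails on a set of measure $O(\eta2^{-k/4})$, and we sum over $k$.

By Vitali's covering lemma, $\{M(\cdot,z)>\lambda\}$ is covered by balls $B(u_i,5t_i)$ such that the balls $B(u_i,t_i)$ are disjoint and $\sum_i\lambda^2t_i^8\le\|z\|^2$. Since $\sigma(\mathbb S\cap B(u,t))=O(t^8)$, the second estimate follows. □

From now on $\eta$ is small enough for $\mathbb S_\eta$ to be nonempty.

**Lemma 3.2.** *A point $u_0\in\mathbb S_\eta$ has a unique branch $\alpha_0$. If a branch $\alpha$ first differs from $\alpha_0$ at the index $m$, then*
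$$\|u_\alpha-u_0\|\ge\eta2^{-5m/4}.\tag{3}$$
*If $K:=2\cdot6^4M(u_0,z)/\eta^3$ is finite, then for all $k$ and $\alpha$,*
$$|(T_{\alpha_0}z)_k|\le K16^{-k},\qquad\|T_\alpha z-T_{\alpha_0}z\|\le K\|u_\alpha-u_0\|^3.\tag{4}$$

**Proof.** The ball $B(u_0,\eta2^{-5m/4})$ lies in the interior of a cube of side $2^{-m}$. This gives uniqueness and (3).

The center of the $k$th cube of $\alpha_0$ lies in $B(u_0,2^{1-k})$, which gives the first part of (4). The centers of the cubes of index at least $m$ of both branches lie in $B(u_0,6\cdot2^{-m})$. Therefore
$$\|T_\alpha z-T_{\alpha_0}z\|\le2\cdot6^4M(u_0,z)16^{-m},$$
and $16^{-m}\le(\|u_\alpha-u_0\|/\eta)^3$ by (3). □

**Definition 3.3.** A point $(y,z)$ is *trapped*, with constant $\gamma>0$, if $y\ne0$, $u_0:=y/\|y\|\in\mathbb S_\eta$, $M(u_0,z)<\infty$, and every pair satisfies
$$\ell_{\alpha_0,f}(y,z)-\ell_{\alpha,c}(y,z)\ge\gamma\big(\|u_\alpha-u_0\|^2+\chi(c)\big).\tag{5}$$
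The *defect* of a pair is $\Delta(\alpha,c):=d(u_\alpha,\mathbb S_\eta)^2+\chi(c)$.

**Lemma 3.4.** *Let $y\ne0$ and $u_0:=y/\|y\|$.*

(a) *If $\|y\|\ge\eta$, $u_0\in\mathbb S_\eta$ and $M(u_0,z)\le(\eta/12)^4$, then $(y,z)$ is trapped with constant $\eta/4$.*

(b) *If $M(u_0,z)<\infty$ and all optimal pairs at $(y,z)$ have defect zero, then $(y,z)$ is trapped.*

**Proof.** Suppose first that $u_0\in\mathbb S_\eta$ and $K<\infty$. Put $D:=\|u_\alpha-u_0\|$ and $\theta:=\sup_k|(T_{\alpha_0}z)_k|/q_k$. The left side of (5) equals
$$\tfrac12\|y\|D^2-\langle c,T_\alpha z-T_{\alpha_0}z\rangle+\chi(c)-\langle c-f,T_{\alpha_0}z\rangle.$$
By (4), it is at least
$$\tfrac12\|y\|D^2-KD^3+(1-\theta)\chi(c).\tag{6}$$
Under the assumptions of (a) one has $\theta\le K\le\eta/8$ and $D\le2$, so (a) follows.

(b) Every optimal pair has the form $(\alpha,f)$ with $u:=u_\alpha\in\mathbb S_\eta$. Let $v:=T_\alpha z$. By (2), $|v_k|\le q_k$. This inequality is strict, since otherwise a small change in the $k$th coordinate of $f$ would give an optimal pair with positive defect.

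Let $\alpha'$ first differ from $\alpha$ at the index $m$, and put $u':=u_{\alpha'}$. Compare $(\alpha,f)$ with the pair $(\alpha',(f_1,\dots,f_{m-1},0,0,\dots))$. Using (3) at $u$, we get
$$\langle u'-u,y\rangle\le\sum_{k\ge m}f_k(v_k+q_k)\le2\cdot8^{-m}\le2\big(\|u'-u\|/\eta\big)^{12/5}.$$
Thus $\langle u'-u,y\rangle\le o(\|u'-u\|^2)$ as $u'\to u$ in $\mathbb S$. At first order this gives $u=\pm u_0$, and at second order it excludes $u=-u_0$.

Consequently $u_0\in\mathbb S_\eta$ and $(\alpha_0,f)$ is the only optimal pair. The inequalities $|v_k|<q_k$ and (4) yield $\theta<1$. For some $\gamma>0$, estimate (6) now proves (5) for the pairs with $4KD\le\|y\|$. On the compact set of pairs with $4KD\ge\|y\|$, the left side of (5) is continuous and positive, so (5) holds there after decreasing $\gamma$. □

The next proposition is the obstruction to existence. A trajectory issued from a trapped point cannot have maximal speed. If it is slower, the drift $f_k$ carries a coordinate past the threshold $q_k$, and that coordinate then grows too fast for a Lipschitzian curve.

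**Proposition 3.5.** *Let $V$ be a Hilbert space, let $p\in V$, let $A:V\to\mathbb R^9$ be linear and continuous, and let $a,\varepsilon>0$. Let $x_0=(w_0,z_0)\in V\oplus Z$ be such that $(Aw_0,\varepsilon z_0)$ is trapped. With the corresponding $u_0$ and $\alpha_0$, set*
$$p_0:=(p+aA^*u_0,\ a\varepsilon T_{\alpha_0}^*f),\qquad\Lambda:=(\|p_0\|^2+a^2\varepsilon^2r^2)^{1/2}.$$
*Let $\Psi$ be convex and Lipschitzian with rate $\Lambda$ on $V\oplus Z$, and suppose that, as $x=(w,z)\to x_0$,*
$$\Psi(x)=\langle p,w\rangle+a\Gamma(Aw,\varepsilon z)+O(\|x-x_0\|^4).\tag{7}$$
*Then $x_0\notin\mathcal L(-\Psi)$.*

**Proof.** Replacing $\Psi$ by $\Psi(\cdot/\varepsilon)/a$ and rescaling space and time, we may assume that $a=\varepsilon=1$. We say that a pair is optimal at $(w,z)$ if it is optimal at $(Aw,z)$.

By (5), a pair that is optimal at $x$ satisfies
$$\|u_\alpha-u_0\|^2+\chi(c)=O(\|x-x_0\|).\tag{8}$$
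Such pairs therefore converge to $(\alpha_0,f)$ as $x\to x_0$. Evaluating at $x_0$ a pair that is optimal at $x_0+th$, we obtain $\Psi(x_0+th)-\Psi(x_0)\le t\langle p_0,h\rangle+o(t)$ as $t\to0_+$. Hence $\partial\Psi(x_0)=\{p_0\}$.

Suppose that $x(\cdot)$ solves $x'\in\partial\Psi(x)$ with $x(0)=x_0$. Derivatives are taken at times at which the inclusion holds.

*Step 1: the initial speed.* The graph of $\partial\Psi$ is sequentially norm-weak closed, so $x'(t)\to p_0$ weakly as $t\to0$. By Lemma 6.2 (a), $\|x'(t)\|$ is nondecreasing. Let $s_0\le\Lambda$ be its limit at $0$.

If $s_0=\Lambda$, the same lemma gives $\Psi(x(t))-\Psi(x_0)=\Lambda^2t$, whence $\|x(t)-x_0\|\ge\Lambda t$. Then $x'$ is constant almost everywhere, hence equal to $p_0$. This contradicts $\|p_0\|<\Lambda$.

Thus $s_0<\Lambda$, and $\|x'(t)-p_0\|^2\to s_0^2-\|p_0\|^2<r^2$. So there is $\theta_0\in\,]0,1[$ such that, for small $t$,
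$$\|x(t)-x_0-tp_0\|\le\theta_0rt.\tag{9}$$

*Step 2: the multiplier.* Let $k$ be large and put $t_k:=2^{-11k/4}$. Let $e\in Z$ be the basis vector of the $k$th cube of $\alpha_0$, and let $\zeta(t):=\langle x(t),e\rangle$.

For $0<t\le t_k$, choose a pair $(\alpha,c)$ that is optimal at $\tilde x=(\tilde w,\tilde z):=x(t)-t^2e$. Let $v:=T_\alpha\tilde z$ and let $\rho$ be as in (2). The estimates below are uniform in $k$ and in these choices.

By (8), $\|u_\alpha-u_0\|=O(\sqrt t)$. Since $\sqrt{t_k}=o(2^{-5k/4})$, relation (3) shows that $\alpha$ and $\alpha_0$ have the same $k$th cube. Hence $v_k=\zeta(t)-t^2$.

Put $v^0:=T_{\alpha_0}z_0$. As $(\alpha_0,f)$ is optimal at $x_0$, one has $|v^0_j|\le q_j$ for all $j$. Summing the equalities in (2) gives
$$\rho\langle c,c-f\rangle=\langle v,c-f\rangle-\chi(c)\le\langle v-v^0,c-f\rangle.$$
By (4) and (9),
$$\|v-v^0-tT_\alpha T_{\alpha_0}^*f\|\le\theta_0rt+O(t^{3/2}).$$
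As $t\to0$, $T_\alpha T_{\alpha_0}^*f\to f$ in norm and $c\to f$ weakly. Therefore
$$\rho\langle c,c-f\rangle\le\theta_0rt\|c-f\|+o(t).$$
If $\rho>0$, then $\|c\|=1$, so that $\langle c,c-f\rangle=r^2+o(1)$ and $\|c-f\|=r+o(1)$. Fixing $\theta\in\,]\theta_0,1[$, we conclude that $\rho\le\theta t$ on $]0,t_k]$ for large $k$.

If $c_k<f_k$, then (2) gives $v_k+q_k=\rho c_k\le tf_k$. In all cases it gives $\rho c_k\ge v_k-q_k$. Thus
$$v_k+q_k>tf_k\ \Longrightarrow\ c_k\ge f_k,\qquad\quad v_k>q_k\ \Longrightarrow\ c_k\ge\frac{v_k-q_k}{\theta t}.\tag{10}$$
Finally, the subgradient inequality, (7) and optimality at $\tilde x$ yield
$$t^2\zeta'(t)\ge\Psi(x(t))-\Psi(\tilde x)\ge t^2c_k-Ct^4,\tag{11}$$
with $C$ independent of $k$.

*Step 3: growth of the coordinate.* For large $k$ one has $|\zeta(0)|\le q_k/4$ by (4), and also $t_k^2\le q_k/2$ and $Ct_k^3<q_k/4$.

As long as $\zeta(t)>tf_k-q_k/2$, relations (10) and (11) give $\zeta'(t)\ge f_k-Ct^2$, hence $\zeta(t)\ge tf_k-q_k/4-Ct^3$. By continuity, $\zeta(t)>tf_k-q_k/2$ on the whole of $[0,t_k]$.

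Set $\tau_k:=5q_k/f_k$ and $\phi:=\zeta-2q_k$. Note that $t_k/\tau_k=2^{k/4}/(10k)$. On $[\tau_k,t_k]$ one has $\phi(t)\ge tf_k/2$ and $v_k-q_k\ge\phi(t)+q_k/2$. By (10) and (11),
$$\phi'(t)\ge\frac{\phi(t)+q_k/2}{\theta t}-Ct^2\ge\frac{\phi(t)}{\theta t}.$$
Integrating, we obtain
$$\frac{\phi(t_k)}{t_k}\ge\frac{f_k}2\Big(\frac{t_k}{\tau_k}\Big)^{1/\theta-1}=\frac1{4k}\Big(\frac{2^{k/4}}{10k}\Big)^{1/\theta-1}.$$
The right side tends to infinity with $k$. This is impossible, since $\phi(t_k)\le\zeta(t_k)-\zeta(0)\le\Lambda t_k$. □

## 4. Nested traps

A single copy of $\Gamma$ need not trap almost every point. We therefore sort the pairs with positive defect into countably many classes and attach a smaller copy of $\Gamma$ to each class. We repeat this operation indefinitely, keeping the norm of all slopes unchanged.

Let $\mathcal T$ be the set of finite sequences of positive integers, including the empty one. We write $\beta i$ for the sequence $\beta$ followed by $i$. Choose numbers $\eta_\beta$ as in Section 3 with $\sum_\beta\eta_\beta<\infty$, and put $\varepsilon_\beta:=\eta_\beta^5$. We work in the Hilbert sum
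$$W:=\mathbb R^{10}\oplus\bigoplus_{\beta\in\mathcal T}(\mathbb R\oplus Z),$$
whose points are written $x=(\xi,(s_\beta,z_\beta)_\beta)$.

We define recursively vectors $b_\beta\in\mathbb R^{10}\setminus\{0\}$ and numbers $\delta_\beta>0$, starting with a unit vector $b_\emptyset$ and $\delta_\emptyset:=1$. Suppose $b=b_\beta$ and $\delta=\delta_\beta$ are given. We drop the index $\beta$ from the parameters when no confusion can arise. Trapped points and defects at $\beta$ refer to $\eta=\eta_\beta$.

Choose a linear map $J=J_\beta:\mathbb R^{10}\to\mathbb R^9$ with $JJ^*=I$ and $Jb=0$. Choose $a=a_\beta>0$ and a positive multiple $b'$ of $b$ such that
$$\|b'\|^2+a^2(2+\varepsilon^2)=\|b\|^2,\qquad\|b-b'\|+4a\le\delta.\tag{12}$$
For $n\ge3$, let $P_n$ be the set of pairs with $\|c\|=1$ and $\Delta(\alpha,c)>2^{-n}$. It is nonempty, as the choice $c=(-1,0,0,\dots)$ shows. Put
$$\begin{aligned}\Gamma_\beta(x)&:=\langle b',\xi\rangle+as_\beta+a\Gamma(J\xi,\varepsilon z_\beta),\\ G_{\beta,n}(x)&:=\langle b',\xi\rangle+as_\beta+a\sup_{(\alpha,c)\in P_n}\ell_{\alpha,c}(J\xi,\varepsilon z_\beta).\end{aligned}$$
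These functions are Lipschitzian with rate $\|b\|$, and $G_{\beta,n}$ increases to $\Gamma_\beta$.

Let $\mu_n:=a\eta16^{-n}$. Partition each $P_n$ into finitely many nonempty classes, on each of which the vectors $au_\alpha$ form a set of diameter at most $\mu_n\eta2^{-n-1}$. Enumerate the classes of all these partitions as $P^i\subset P_{n(i)}$, $i\ge1$. For each $i$, let $u_i$ be the point $u_\alpha$ of one pair in $P^i$. With $n=n(i)$, define
$$b_{\beta i}:=b'+aJ^*u_i,\qquad\delta_{\beta i}:=\mu_n\eta2^{-n-1},$$
$$\psi_{\beta i}(x):=\mu_n+as_\beta+a\sup_{(\alpha,c)\in P^i}\big(\varepsilon\langle c,T_\alpha z_\beta\rangle-\chi(c)\big).$$
This completes the recursion. Note that $\|b_{\beta i}\|^2=\|b'\|^2+a^2$, so that $0<\|b_\beta\|\le1$ for all $\beta$.

**Lemma 4.1.** *There are convex functions $\Psi_\beta$ on $W$, for $\beta\in\mathcal T$, such that*
$$\Psi_\beta=\sup_i(\psi_{\beta i}+\Psi_{\beta i}),\qquad|\Psi_\beta(x)-\langle b_\beta,\xi\rangle|\le\delta_\beta(1+\|x\|),\tag{13}$$
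$$\sup_{\|h\|\le t}\Psi_\beta(x+h)=\Psi_\beta(x)+t\|b_\beta\|\qquad\forall x\in W,\ t\ge0.\tag{14}$$
*The function $\Psi_\beta$ depends only on $\xi$ and on the components indexed by $\beta$ and its extensions.*

**Proof.** Set $\Psi^0_\beta(x):=\langle b_\beta,\xi\rangle$ and $\Psi_\beta^{k+1}:=\sup_i(\psi_{\beta i}+\Psi^k_{\beta i})$. One has
$$|\psi_{\beta i}(x)|\le2a(1+\|x\|),\qquad\|b_{\beta i}-b\|\le\|b'-b\|+a,\qquad\delta_{\beta i}\le a\le\delta_\beta/4.$$
By (12) and induction, every $\Psi^k_\beta$ satisfies the inequality in (13) and depends only on the stated variables. A second induction gives
$$|\Psi^{k+1}_\beta(x)-\Psi^k_\beta(x)|\le4^{-k}\delta_\beta(1+\|x\|).$$
Thus $(\Psi_\beta^k)_k$ converges uniformly on bounded sets, uniformly in $\beta$, and the limits satisfy (13).

The function $\psi_{\beta i}$ is a supremum of affine functions of $(s_\beta,z_\beta)$ whose slopes have squared norm $a^2(1+\varepsilon^2)=\|b_\beta\|^2-\|b_{\beta i}\|^2$. Since $\Psi^k_{\beta i}$ does not depend on these variables, induction shows that $\Psi^k_\beta$ is a supremum of affine functions whose slopes have norm exactly $\|b_\beta\|$. Such a function satisfies (14), and (14) passes to the limit. □

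Put $\Theta_{\beta,n}:=\max\{\psi_{\beta i}+\Psi_{\beta i}:n(i)=n\}$, so that $\Psi_\beta=\sup_n\Theta_{\beta,n}$. The choice of the classes and (13) give
$$|\Theta_{\beta,n}(x)-G_{\beta,n}(x)-\mu_n|\le\mu_n\eta2^{-n}(1+\|x\|).\tag{15}$$
Letting $n\to\infty$, we see that $\Psi_\beta\ge\Gamma_\beta$.

**Lemma 4.2.** *Every $x$ outside some Gauss null subset of $W$ has the following properties:*

(a) *for all $\beta$, $J_\beta\xi\ne0$ and $M(J_\beta\xi/\|J_\beta\xi\|,z_\beta)<\infty$;*

(b) *for all but finitely many $\beta$, the point $(J_\beta\xi,\varepsilon_\beta z_\beta)$ is trapped with constant $\eta_\beta/4$;*

(c) *for all $\beta$, the numbers $\Gamma_\beta(x)$ and $(\psi_{\beta i}+\Psi_{\beta i})(x)$, $i\ge1$, are pairwise distinct.*

**Proof.** Consider the Borel set where either (a) fails or the assumptions of Lemma 3.4 (a) fail at $(J_\beta\xi,\varepsilon_\beta z_\beta)$ for infinitely many $\beta$. We apply Lemma 6.1 (a) to it.

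Let $\xi$ be uniformly distributed in a ball of $\mathbb R^{10}$ centered at $0$, and let the remaining part of $x$ be a fixed affine function of $\xi$. There are fixed vectors $\bar z_\beta\in Z$, with $\sum_\beta\|\bar z_\beta\|^2<\infty$, whose coordinates dominate those of $z_\beta$ in absolute value. Indeed, one can add the absolute values of the coordinates of the constant term and of suitable multiples of the ten columns of the linear part.

The point $u_\beta:=J_\beta\xi/\|J_\beta\xi\|$ is defined almost surely and has law $\sigma$. By Lemma 3.1 applied to $\bar z_\beta$, property (a) holds almost surely. Each of the events $\|J_\beta\xi\|<\eta_\beta$ and $u_\beta\notin\mathbb S_{\eta_\beta}$ has probability $O(\eta_\beta)$. The event $M(u_\beta,\varepsilon_\beta z_\beta)>(\eta_\beta/12)^4$ has probability
$$O\big(\varepsilon_\beta^2\|\bar z_\beta\|^2\eta_\beta^{-8}\big)=O(\eta_\beta^2).$$
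These bounds are summable. By the Borel–Cantelli lemma our Borel set has probability zero. As the ball and the affine function were arbitrary, it is Gauss null. This proves (a) and (b).

For (c), observe that $\psi_{\beta i}+\Psi_{\beta i}$ is the sum of $a_{\beta i}s_{\beta i}$ and a Lipschitzian function independent of $s_{\beta i}$. The other functions in the list do not depend on $s_{\beta i}$. Each of the countably many possible equalities therefore defines a Lipschitz graph, which is Gauss null by Lemma 6.1 (b). □

**Proof of Theorem 2.7.** Take $\Psi:=\Psi_\emptyset$. Relation (1) follows from (14). Let $x_0$ have the properties of Lemma 4.2. We show that $x_0\notin\mathcal L(-\Psi)$.

We say that $x_0$ is trapped at $\beta$ if its components $(J_\beta\xi,\varepsilon_\beta z_\beta)$ form a trapped point. If this holds with constant $\gamma$, then (5) gives
$$G_{\beta,n}(x_0)\le\Gamma_\beta(x_0)-a\gamma2^{-n}\qquad\forall n\ge3.\tag{16}$$

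*Claim 1. One has $\Psi_\beta(x_0)=\Gamma_\beta(x_0)$ for all but finitely many $\beta$.*

For all but finitely many $\beta$, relation (16) holds with $\gamma=\eta/4$, and $\eta(1+\|x_0\|)\le1$. Then (15) gives, for all $n\ge3$,
$$\Theta_{\beta,n}(x_0)\le\Gamma_\beta(x_0)-a\eta2^{-n-2}+2a\eta16^{-n}\le\Gamma_\beta(x_0).$$

*Claim 2. If $\Psi_\beta(x_0)=\Gamma_\beta(x_0)$, then $x_0\notin\mathcal L(-\Psi_\beta)$.*

Suppose a pair with positive defect is optimal in the definition of $\Gamma_\beta(x_0)$. Approximating its vector $c$ weakly by unit vectors, we get $G_{\beta,n}(x_0)=\Gamma_\beta(x_0)$ for all large $n$. Then (15) gives $\Theta_{\beta,n}(x_0)>\Gamma_\beta(x_0)$ for large $n$, a contradiction. By Lemmas 4.2 (a) and 3.4 (b), $x_0$ is therefore trapped at $\beta$, with some constant $\gamma$.

Choose $n_0$ such that, for $n\ge n_0$ and $\|x-x_0\|\le1$,
$$\Theta_{\beta,n}(x)\le G_{\beta,n}(x)+2\mu_n,\qquad2\mu_n\le a\gamma2^{-n-1}.$$
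For such $n$ and $x$, relation (16) yields
$$\Theta_{\beta,n}(x)-\Gamma_\beta(x)\le\min\big(2\mu_n,\ 2\|x-x_0\|-a\gamma2^{-n-1}\big).$$
The right side is positive only if $2^{-n}<4\|x-x_0\|/(a\gamma)$, and then $\mu_n=O(\|x-x_0\|^4)$.

For $n<n_0$, Lemma 4.2 (c) gives $\Theta_{\beta,n}(x_0)<\Gamma_\beta(x_0)$, and this inequality persists near $x_0$. Altogether,
$$0\le\Psi_\beta(x)-\Gamma_\beta(x)\le O(\|x-x_0\|^4).$$
We apply Proposition 3.5, taking for $Z$ the factor that carries $z_\beta$. Here $\|p_0\|^2=\|b'\|^2+2a^2+a^2\varepsilon^2\|f\|^2$, so $\Lambda=\|b_\beta\|$ by (12). This is the Lipschitz rate of $\Psi_\beta$, and the claim follows.

*Claim 3. If $\Psi_\beta(x_0)>\Gamma_\beta(x_0)$ and $x_0\in\mathcal L(-\Psi_\beta)$, then $x_0\in\mathcal L(-\Psi_{\beta i})$ for some $i$.*

By (15), $\Theta_{\beta,n}\le\Gamma_\beta+o(1)$ as $n\to\infty$, uniformly near $x_0$. Hence only finitely many terms of the supremum in (13) matter near $x_0$. By Lemma 4.2 (c), $\Psi_\beta=\psi_{\beta i}+\Psi_{\beta i}$ near $x_0$ for a single $i$. The first summand depends only on $(s_\beta,z_\beta)$, and the second does not depend on these variables. Freezing these components of a short trajectory of $-\Psi_\beta$ gives a trajectory of $-\Psi_{\beta i}$.

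If $x_0$ belonged to $\mathcal L(-\Psi_\emptyset)$, Claims 2 and 3 would produce sequences $\beta$ of every length with $\Psi_\beta(x_0)>\Gamma_\beta(x_0)$. This contradicts Claim 1. □

## 5. Subconvex hypersurfaces

Let $\Psi$ be the function on $W$ given by Theorem 2.7, normalized by $\Psi(0)=0$. Because of (1), the graph of $\varepsilon\Psi$ can be smoothed without changing its distance to the points far enough above it.

**Lemma 5.1.** *Let $\varepsilon,\rho\in\,]0,1]$, let $g:=\varepsilon\Psi$, and let*
$$h(c):=\frac{\rho\varepsilon^2}2+\inf_{c'\in W}\Big(g(c')+\frac{\|c-c'\|^2}{2\rho}\Big).$$
*Then $h$ is convex and of class $C^1$, $g\le h\le g+\rho\varepsilon^2/2$, $\|\nabla h\|\le\varepsilon$, and $\nabla h$ is Lipschitzian with rate $1/\rho$. Moreover, whenever $s\ge g(w)+2\rho$,*
$$\inf_{c\in W}\big(\|w-c\|^2+(s-h(c))^2\big)=\frac{(s-g(w))^2}{1+\varepsilon^2}.\tag{17}$$

**Proof.** The first assertions are the usual properties of the Moreau envelope [12] of a convex function with Lipschitz rate $\varepsilon$.

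Let $t:=(s-g(w))/(1+\varepsilon^2)$, so that $t\ge\rho$. Given $c$, put $D:=\|c-w\|$ and take $c':=w+(1-\rho/t)(c-w)$ in the definition of $h$. This gives
$$h(c)-\frac{D^2}{2t}\le g(w)+\frac{\rho\varepsilon^2}2+\Big(1-\frac\rho t\Big)\Big(\varepsilon D-\frac{D^2}{2t}\Big)\le g(w)+\frac{t\varepsilon^2}2.\tag{18}$$
Hence
$$D^2+(s-h(c))^2\ge D^2+2t(s-h(c))-t^2\ge t^2(1+\varepsilon^2).$$
Conversely, (1) provides points $c_n$ with $\|c_n-w\|\le t\varepsilon$ and $g(c_n)\to g(w)+t\varepsilon^2$. By $g\le h$ and (18), $h(c_n)$ has the same limit. Thus $s-h(c_n)\to t$, which proves (17). □

**Proof of Theorem 2.5.** Identify $X$ with the Hilbert sum of copies $W_j$ of $W$, $j\ge1$, with projections $\pi_j$. Let $\rho_j:=2^{-j}$. Choose $\varepsilon_j\in\,]0,2^{-j-2}]$ such that $\omega(t)\ge4^jt$ for $0\le t\le2^{1-j}\varepsilon_j$. Since $\omega$ is nondecreasing,
$$\min(2^jt,2\varepsilon_j)\le2^{-j}\omega(t)\qquad\forall t\ge0.$$
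Let $g_j,h_j$ be given by Lemma 5.1 for $\varepsilon_j,\rho_j$, and set
$$F:=\sum_{j\ge1}(-1)^j\,h_j\circ\pi_j.$$
Then $F$ is of class $C^1$ and Lipschitzian with rate $1/4$, and $\omega$ is a modulus of continuity of $\nabla F$. The normal cone to the graph $E$ at $(w,F(w))$ is spanned by $(\nabla F(w),-1)$. The mean value theorem thus shows that $E$ is $\omega$-subconvex.

Let $x_0\in\mathcal L(d_E)$ lie at a height $\delta>0$ above the graph. Fix an even $j$ with $8\rho_j\le\delta$. Write points of $X\oplus\mathbb R$ as $x=(w,v,s)$, with $w\in W_j$ and $v\in W_j^\perp\subset X$, so that $F(w,v)=h_j(w)+F_1(v)$. Put
$$R(x):=s-F_1(v)-g_j(w),\qquad R_0:=R(x_0)\ge\delta.$$
Let $U$ be a bounded open neighborhood of $x_0$ on which $|R-R_0|<R_0/4$ and $d_E$ is bounded away from $0$.

For $x\in U$ and $\|v'-v\|\le2R_0$, the number $s-F_1(v')-g_j(w)$ lies in $[R_0/4,7R_0/4]$, and $R_0/4\ge2\rho_j$. Hence (17) applies with $s-F_1(v')$ in place of $s$. The choice $v'=v$ shows that $d_E(x)<2R_0$. Therefore
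$$d_E(x)^2=\inf_{\|v'-v\|\le2R_0}\Big(\|v-v'\|^2+\frac{\big(s-F_1(v')-\varepsilon_j\Psi(w)\big)^2}{1+\varepsilon_j^2}\Big)\qquad\forall x\in U.$$
The expressions under the infimum decrease with $\Psi(w)$, at rates lying between two positive constants. As $d_E$ also lies between positive constants on $U$, there is a compact interval $I\subset\,]0,\infty[$ such that
$$d_E(\tilde w,v,s)-d_E(w,v,s)\le\max_{\theta\in I}\theta\big(\Psi(w)-\Psi(\tilde w)\big)$$
whenever both points are in $U$. For the Clarke directional derivatives this gives
$$d_E^\circ(x;(e,0,0))\le\max_{\theta\in I}\theta\,(-\Psi)^\circ(w;e)\qquad\forall x\in U,\ e\in W_j.$$
The right side is the support function of the weakly compact convex set $-I\,\partial\Psi(w)$. Thus the $W_j$-component of every element of $-\partial d_E(x)$ belongs to $I\,\partial\Psi(w)$.

Along a short trajectory issued from $x_0$ we then have $w'\in I\,\partial\Psi(w)$. By Lemma 6.2 (b), the $W_j$-component of $x_0$ belongs to $\mathcal L(-\Psi)$.

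For a point below the graph, the same argument applies to $-F$ with an odd $j$. Consequently
$$\mathcal L(d_E)\subset E\cup\bigcup_j\big(\pi_j^{-1}(\mathcal L(-\Psi))\times\mathbb R\big).$$
This set is Gauss null by Theorem 2.7 and Lemma 6.1 (b), (c). For the last assertion of the theorem, take $F:=\sum_jh_j\circ\pi_j$ and use only the argument for points above the graph. □

## 6. Appendix: null sets and trajectories

**Lemma 6.1.** *Let $V$ be a separable Hilbert space.*

(a) *A Borel set $S\subset\mathbb R^n\oplus V$ is Gauss null if $\{\xi:(\xi,v+L\xi)\in S\}$ is Lebesgue null for every $v\in V$ and every linear map $L:\mathbb R^n\to V$.*

(b) *The graph of a Lipschitzian function $F:V\to\mathbb R$ is Gauss null.*

(c) *The inverse image of a Gauss null subset of a closed subspace of $V$ under the orthogonal projection is Gauss null.*

**Proof.** (a) If $(\xi,v)$ is a nondegenerate Gaussian vector, linear regression provides $L$ such that $v-L\xi$ is independent of $\xi$. Since $\xi$ has a density, Fubini's theorem applies.

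(b) A real Lipschitzian function on a separable Banach space is Gâteaux differentiable outside a Gauss null set [14]. Apply this to $(v,s)\mapsto|s-F(v)|$.

(c) The projection of a nondegenerate Gaussian measure is nondegenerate. □

**Lemma 6.2.** *Let $\Psi$ be convex and Lipschitzian on a Hilbert space, and let $x(\cdot)$ be absolutely continuous on $[0,T]$, with $T>0$.*

(a) *If $x'\in\partial\Psi(x)$ almost everywhere, then $\|x'\|$ is nondecreasing on its domain, and $(\Psi\circ x)'=\|x'\|^2$ almost everywhere.*

(b) *If $x'\in I\,\partial\Psi(x)$ almost everywhere, for a compact interval $I\subset\,]0,\infty[$, then $x(0)\in\mathcal L(-\Psi)$.*

**Proof.** (a) Monotonicity of $\partial\Psi$ shows that $t\mapsto\|x(t+h)-x(t)\|^2$ is nondecreasing. Divide by $h^2$ and let $h\to0$. For the second assertion, note that $s\mapsto\Psi(x(s))-\langle x'(t),x(s)\rangle$ is minimal at $s=t$ whenever $x'(t)\in\partial\Psi(x(t))$.

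(b) Let $\theta(t)$ be the least $\theta\in I$ such that $x'(t)\in\theta\,\partial\Psi(x(t))$. This function is measurable, because $\{(x,p):p\in I'\partial\Psi(x)\}$ is closed for every compact interval $I'\subset I$. The map $\tau(t):=\int_0^t\theta(s)\,ds$ is bi-Lipschitzian, and $x\circ\tau^{-1}$ is a trajectory of $-\Psi$. □

## 7. Conclusion

In separable Hilbert spaces, Corollary 2.6 determines which concave moduli of subconvexity ensure that the subgradient flow of the distance function exists near the set. In infinite dimensions they are the moduli $O(t)$, which already imply prox-regularity. For every other concave modulus the starting points of trajectories, although always residual, can form a Gauss null set.

Two questions are left open here.

(1) Can the convex example in Theorem 2.5 be replaced by the boundary of a bounded symmetric convex body with the same smoothness?

(2) What is the corresponding threshold in uniformly convex and uniformly smooth Banach spaces, when the flow is defined through the duality map?

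### Comparison with earlier work

We borrow from Matoušek and Matoušková [11] the idea of attaching new orthogonal directions to a dense family of locations and using square summability on finite dimensional planes. Duda [6] applied their construction to nearest points.

The exceptional sets considered here contain the sets studied in that line of work. A point having a nearest point belongs to $\mathcal L(d_E)$, and Example 2.4 shows that the converse fails. Likewise, if a convex function $\Psi$ satisfying (1) is Fréchet differentiable at $x$, then its gradient $p$ has norm $1$, and $t\mapsto x+tp$ is a trajectory of $-\Psi$.

Continuous differential equations without solutions in infinite dimensions were constructed by Yorke [17], Godunov [7], and Hájek and Johanis [8]. The idea of forcing infinitely many coordinates and then amplifying them comes from examples of this kind. Those vector fields are not required to be subgradients of a convex function. For inclusions having that structure, Bressan, Cellina and Colombo [2] proved local existence in $\mathbb R^n$, even with nonconvex values. Theorem 2.7 shows that in $\ell_2$ existence can fail almost everywhere for the full subdifferential of a Lipschitzian convex function.

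The smoothing in Lemma 5.1 is an instance of the regularizations of Moreau [12] and of Lasry and Lions [10].
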